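# Portfolio Sizes for p-Norms over Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many feasible solutions must be kept so that, for every $p\in[1,\infty]$, one of them maximizes the $p$-norm up to a factor $1+\varepsilon$. For $\mu$-extendible systems, the surrogate ratio of Kawase and Makino shows that $O(\log\mu/\varepsilon)$ solutions suffice. We prove that this is tight if every kept solution must be optimal for some $q$-norm with $q<\infty$, and that almost quadratically fewer solutions suffice otherwise.

More precisely, let $\mu\ge2$, $0<\varepsilon\le1/10$, $L=\ln\mu$ and $\ell=\ln(1/\varepsilon)$. For both $\mu$-extendible systems and intersections of $\mu$ matroids, the worst-case number of solutions is
$$\Theta\left(\sqrt{\frac{L+\ell\ln(1+L/\sqrt{\ell})}{\varepsilon}}\right).$$
For matchings this is $\Theta(\varepsilon^{-1/2}\log^{1/4}(1/\varepsilon))$. For compact subsets of $\mathbb R^\mu$ the answer is $\Theta(\sqrt{L/\varepsilon})$, and for $\mu$-systems it is unbounded.

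**Keywords and phrases** surrogate optimization, portfolio, extendible system, matching, p-norm

## 1 Introduction

A surrogate objective lets us act before the true objective is known. Kawase and Makino [7] determined its cost when both objectives are $p$-norms. Their bound is the same for $\mu$-extendible systems as for subsets of $\mathbb R^\mu$, however large the ground set is. In particular, a 2-norm optimum is a $\sqrt\mu$-approximation for every $p\ge1$. To approach the optimum more closely we need several solutions, as in the following situations.

**Undecided objective:** A planner prepares a short list of assignments. A decision maker later chooses how much to favor a few valuable pairs over a large total value, that is, chooses $p$. The list should contain a nearly optimal assignment for every such choice.

**Hidden objective:** If $p$ is never revealed, the planner can draw from the list at random. A shorter list then gives a better guarantee in expectation.

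The obvious list consists of the optima of several surrogate norms. We determine how short a list can be, and how much is lost by using only surrogate optima.

### Our model

An *independence system* $(E,\mathcal F)$ is a nonempty family $\mathcal F$ of subsets of a finite set $E$ that is closed under taking subsets. We consider three classes, each contained in the next [11].

- A *$\mu$-intersection* is the family of common independent sets of $\mu$ matroids.
- In a *$\mu$-extendible system*, for all $X,Y\in\mathcal F$ and $e\in Y\setminus X$, some $Z\subseteq X\setminus Y$ with $|Z|\le\mu$ satisfies $(X\cup\{e\})\setminus Z\in\mathcal F$.
- In a *$\mu$-system*, the maximal independent subsets of any set differ in size by a factor of at most $\mu$.

Matchings form a 2-extendible system. For weights $w:E\to\mathbb R_+$, let $w^p(X)$ be the $p$-norm of $(w(e))_{e\in X}$. We call $\sum_{e\in X}w(e)^p$ the *$p$-mass* of $X$, and we call a maximizer of $w^p$ *$p$-optimal*. We also consider maximizing $\|x\|_p$ over a nonempty compact set $S\subseteq\mathbb R^\mu$.

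An *$\varepsilon$-portfolio* is a set of feasible solutions that contains a $(1+\varepsilon)$-approximate solution for each $p\in[1,\infty]$. We study three quantities.

- The *portfolio size* $\kappa$ is the least size of an $\varepsilon$-portfolio.
- The *surrogate portfolio size* $\kappa^*$ is the least size of an $\varepsilon$-portfolio in which each member is $q$-optimal for some $0<q<\infty$. The exponents may depend on the instance.
- The *randomized ratio* is the least $\lambda$ such that some random feasible solution has expected $p$-norm at least $1/\lambda$ times the optimum, for every $p\in[1,\infty]$.

Throughout, $\mu\ge2$ is an integer, $0<\varepsilon\le1/10$, and
$$L=\ln\mu,\qquad \ell=\ln(1/\varepsilon),\qquad g(x)=x\ln(1+L/\sqrt x).$$
All implicit constants are absolute.

### Our results

Our main result, Theorem 7, gives the worst-case portfolio size of $\mu$-extendible systems up to a constant factor, simultaneously in $\mu$ and $\varepsilon$. Table 1 compares it with the other settings.

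**Table 1** Worst-case values over each class.

| | $\mu$-dimensional space | $\mu$-intersection and $\mu$-extendible | $\mu$-system |
|---|---|---|---|
| $\kappa$ | $\Theta(\sqrt{L/\varepsilon})$ [Thm. 2] | $\Theta(\sqrt{(L+g(\ell))/\varepsilon})$ [Thm. 7] | $\infty$ [Thm. 15] |
| $\kappa^*$ | $\Theta(\sqrt{L/\varepsilon})$ [Thm. 2] | $\Theta(L/\varepsilon)$ [Thm. 13] | $\infty$ [Thm. 15] |
| $\lambda$ | $\Theta(\sqrt L)$ [Thm. 14] | $\Theta(\sqrt L)$ [Thm. 14] | $\mu$ [Thm. 15] |

The agreement between $\mu$-dimensional space and $\mu$-extendible systems found in [7] therefore fails for portfolios in two ways. Surrogate optima give portfolios of the best worst-case order in the first setting, but are almost quadratically worse in the second. Also, for fixed $\mu$, even the best portfolios in the second setting need an extra factor $\log^{1/4}(1/\varepsilon)$.

The upper bound has two main ingredients. First, the optimal value, as a function of $p$, cannot bend much more than the value of a single optimal solution does (Lemma 10). Second, distant exponents depend on different ranges of weights, so their solutions can be merged into one independent set (Lemma 12).

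### Related work

Our starting point is the following result [7, Theorem 6]. In a $\mu$-extendible system, for $0<p\le\infty$ and $0<q<\infty$, every $q$-optimal set $Y$ satisfies
$$w^p(X)\le\mu^{|1/p-1/q|}\,w^p(Y)\qquad(X\in\mathcal F).\tag{1}$$
A grid of values of $1/q$ then gives $\kappa=O(L/\varepsilon)$. We know of no better earlier bound.

Gupta, Moondra and Singh [3] developed the notion of a portfolio, following Goel and Meyerson [1] and Golovin et al. [2]. For *minimizing* $p$-norms of $n$-dimensional vectors, they obtain size $O(\log n/\varepsilon)$, and they show that $\Omega(\log n)$ solutions can be necessary for a constant factor. Kim et al. [8] maximize $p$-means with $p\le1$. Their size bound is linear in $1/\varepsilon$ and logarithmic in the range of the values. Our bounds for extendible systems depend neither on $|E|$ nor on the weights.

Simultaneous approximation has also been studied when the objectives are the sums of the $k$ largest weights. Hassin and Rubinstein [4] treated matchings, and Kakimura and Makino [6] treated extendible systems. Matuschke, Skutella and Soto [10] introduced randomization in that setting.

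The square-root rate for approximating a convex function by tangents is classical; see Rote [12]. Proposition 1 is a discrete form of it. On its own it gives only $O(\sqrt{\log|E|/\varepsilon})$ for independence systems.

## 2 Portfolio sizes for μ-dimensional space

We begin with a tool used throughout. Let $Q$ be a finite set of reals, called a *grid*, and let $s_q$ $(q\in Q)$ be nondecreasing in $q$. A *grid interval* $[a,b]$ has $a,b\in Q$, and its *area* is $(b-a)(s_b-s_a)$. It is a *cell* if $a$ and $b$ are consecutive. If $s_a,s_b$ are subgradients of a convex function $f$ at $a,b$, then
$$f(p)\le f(a)+s_a(p-a)+(b-a)(s_b-s_a)\qquad(a\le p\le b).\tag{2}$$

▶ **Proposition 1.** *Let $\eta>0$. A grid interval of area $A$ can be split into at most $1+2\sqrt{A/\eta}$ grid intervals, each of which is a cell or has area at most $\eta$.*

**Proof.** Move right from the left endpoint until the area first exceeds $\eta$. Split this stretch into its last cell and the rest, and restart from its right endpoint. If this happens $n$ times, the Cauchy–Schwarz inequality gives $n\sqrt\eta\le\sqrt A$. The final remainder has area at most $\eta$. ◀

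▶ **Theorem 2.** *Over nonempty compact sets $S\subseteq\mathbb R^\mu$, the largest values of $\kappa$ and of $\kappa^*$ are both $\Theta(\sqrt{L/\varepsilon})$.*

For $x\ne0$, put $F_x(t)=\ln\|x\|_{1/t}$. This function is convex by Hölder's inequality. Its derivative is the entropy of the distribution proportional to $(|x_i|^{1/t})_i$, and so lies in $[0,L]$. The lower bound comes from the following vectors.

▶ **Lemma 3.** *For integers $d\ge2$ and $K\ge1$, there are nonzero $v_1,\dots,v_K\in\mathbb R_+^d$ and $p_1,\dots,p_K\in[1,2]$ such that, for all $i,j$,*
$$\|v_j\|_{p_i}\le\exp\left(-\frac{(i-j)^2\ln d}{64K^2}\right)\|v_i\|_{p_i}.$$

**Proof.** For an integer $1\le k<d$ and $y\in[0,1]$, let $v(k+y)$ consist of $k$ ones, one entry $y$, and zeros. For $p=1/t\in[1,2]$,
$$\frac{\partial}{\partial y}F'_{v(k+y)}(t)=\frac{kp^2y^{p-1}\ln(1/y)}{(k+y^p)^2}\ge\frac{y\ln(1/y)}{4k}.$$
The right side does not depend on $t$, and its integral along the whole path is $\sum_{k<d}1/(16k)\ge(\ln d)/16$. So we can pick $v_1,\dots,v_K$ on the path with $F'_{v_{j+1}}-F'_{v_j}\ge\Delta:=\ln d/(16K)$ throughout $[1/2,1]$.

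Rescale the vectors so that $F_{v_j}$ and $F_{v_{j+1}}$ agree at $\tau_j=\frac12+\frac j{2K}$, and put $1/p_i=t_i=\tau_i-\frac1{4K}$. Summing consecutive differences gives
$$F_{v_i}(t_i)-F_{v_j}(t_i)\ge\frac{\Delta}{2K}\sum_{r=1}^{|i-j|}\Big(r-\frac12\Big)=\frac{\Delta(i-j)^2}{4K}.\qquad◀$$

**Proof of Theorem 2.** If $d=\mu$ and $K<\sqrt{L/(64\varepsilon)}$, a portfolio for $S=\{v_1,\dots,v_K\}$ must contain all of $S$.

For the upper bound, assume $S\neq\{0\}$ and let $F=\max_{x\in S\setminus\{0\}}F_x$. Put $\eta=\ln(1+\varepsilon)$, $M=\lceil L/\eta\rceil$ and $Q=\{1/M,2/M,\dots,1\}$. For $t\in Q$, choose a maximizer $x_t$ and put $s_t=F'_{x_t}(t)$. This is a subgradient of $F$, and the total area is at most $L$.

Apply Proposition 1 and keep $x_a$ for each resulting interval $[a,b]$. Then $F-F_{x_a}\le\eta$ on $[a,b]$. For an interval of area at most $\eta$, this follows from (2) and the convexity of $F_{x_a}$. For a cell, it holds because all slopes lie in $[0,L]$. For the same reason, $x_{1/M}$ serves $[0,1/M]$. ◀

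## 3 Independence systems

This section collects three facts. In the first two, $(E,\mathcal F)$ is $\mu$-extendible.

▶ **Proposition 4.** *Let $A,X\in\mathcal F$, and let $Z\subseteq X\setminus A$ be inclusion-wise minimal with $(X\cup A)\setminus Z\in\mathcal F$. Then $|Z|\le\mu|A\setminus X|$.*

**Proof.** Insert the elements of $A\setminus X$ into $X$ one at a time, using extendibility with $Y=(X\cup A)\setminus Z$. At most $\mu|A\setminus X|$ elements are removed, all of them from $Z$. By minimality, they form all of $Z$. ◀

We discard elements of weight zero and assume that some nonempty set is independent. For $X\in\mathcal F$, let
$$n_X(z)=|\{e\in X:\ln w(e)>z\}|,\qquad N_X(p)=\int_{-\infty}^\infty e^{pz}n_X(z)\,dz=\frac1p\sum_{e\in X}w(e)^p.$$
Put $N=\max_{X\in\mathcal F}N_X$ and $\Phi=\ln N$. The functions $\ln N_X$ for $X\ne\emptyset$ are convex, and hence so is $\Phi$. By (1), a $q$-optimal set $Y$ with $q\ge1$ satisfies
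$$N_Y(p)\ge e^{-L|p-q|}N(p).\tag{3}$$

We need a refinement of (3). Let $\nu_X^q$ be the measure with density $e^{qz}n_X(z)$.

▶ **Lemma 5.** *Let $1\le q<\infty$, let $Y$ be $q$-optimal, and let $X\in\mathcal F$. If $\psi\ge0$ is convex and differentiable with $\psi(0)=0$, then*
$$\int\psi\,d\nu_X^q\le\int\psi\,d\nu_Y^q+L\int|\psi'|\,d\nu_X^q.$$

**Proof.** Write $\omega(e)=w(e)^q$ and $\omega(A)=\sum_{e\in A}\omega(e)$. We claim that for every $\theta>0$,
$$\sum_{X}(\omega-\theta)_+\le\sum_{Y}(\omega-\theta/\mu)_+,\qquad\sum_X\min\{\omega,\theta\}\le\sum_Y\min\{\omega,\mu\theta\}.$$

For the first inequality, insert $A=\{e\in X:\omega(e)>\theta\}$ into $Y$ by Proposition 4, removing a set $Z$. Optimality gives $\omega(A\setminus Y)\le\omega(Z)$. Since $|Z|\le\mu|A\setminus Y|$, we get $\sum_{A\setminus Y}(\omega-\theta)\le\sum_Z(\omega-\theta/\mu)$. Now add the terms of $A\cap Y$, which is disjoint from $Z$.

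For the second, insert $B=\{e\in Y:\omega(e)>\mu\theta\}$ into $X$, removing a set $Z$. Optimality gives $\omega(X\setminus(Z\cup B))\le\omega(Y\setminus B)$. There are at most $\mu|B|$ other elements of $X$, and each contributes at most $\theta$. This proves the claim.

Take $\theta=e^{qs}$. As $q\ge1$, the claim implies
$$\nu^q_X(s,\infty)\le\nu^q_Y(s-L,\infty),\qquad\nu^q_X(-\infty,s)\le\nu^q_Y(-\infty,s+L).$$
Let $T(z)=\operatorname{sign}(z)(|z|-L)_+$. For $t>0$, the set $\{\psi>t\}$ consists of at most two rays, on opposite sides of $0$. The set $\{\psi\circ T>t\}$ consists of the same rays moved outward by $L$. Integrating over $t$ gives $\int\psi\circ T\,d\nu_X^q\le\int\psi\,d\nu_Y^q$. Finally, $\psi\le\psi\circ T+L|\psi'|$ by convexity. ◀

The last fact lets different parts of an instance dominate at different exponents.

▶ **Proposition 6.** *For distinct $p_1,\dots,p_K\in[1,2]$, there are positive integers $n_j$ and reals $c_j>0$ that make all the ratios $n_jc_j^{p_i}/(n_ic_i^{p_i})$ with $j\ne i$ arbitrarily small.*

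**Proof.** For $T\ge 1$, take $c_j=T^{2p_j}$ and $n_j=\lceil T^{4-p_j^2}\rceil$. The ratio is at most $2T^{-(p_i-p_j)^2}$. Let $T\to\infty$. ◀

## 4 Portfolio sizes for μ-intersection and μ-extendible systems

▶ **Theorem 7.** *Over weighted $\mu$-extendible systems, and also over weighted $\mu$-intersections, the largest value of $\kappa$ is*
$$\Theta\left(\sqrt{(L+g(\ell))/\varepsilon}\right).$$
*Over matchings it is $\Theta(\varepsilon^{-1/2}\ell^{1/4})$. Given exact real arithmetic with exponentials and logarithms, a portfolio within these bounds can be found with $O(L/\varepsilon)$ maximum weight independent set computations and $\mathrm{poly}(|E|,L/\varepsilon)$ further operations and independence tests.*

### Lower bound

We use one construction for each of the terms $L$ and $g(\ell)$.

▶ **Lemma 8.** *Let $d\le\mu$ be prime and $K\le d$. Any $K$ vectors in $\mathbb R^d_+$ are the weight vectors of the maximal independent sets of some $\mu$-intersection.*

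**Proof.** Let $E=\{1,\dots,K\}\times\mathbb Z_d$, and give row $j$ the entries of the $j$th vector as weights. For each $s\in\mathbb Z_d$, take the partition matroid that allows one element $(j,x)$ for each value of $x-sj \bmod d$. Two elements conflict in some matroid exactly when they lie in different rows. ◀

A *star with switch point $\tau$* has a center of weight $c$ and $k$ leaves of weight $ck^{-1/\tau}$. Its independent sets are the center alone and the sets of leaves. The center has $p$-mass $c^p$, and the leaves together have $p$-mass $c^pk^{1-p/\tau}$. Thus the center is better for $p>\tau$, and the leaves are better for $p<\tau$.

A direct sum of stars with at most $\mu$ leaves each is a $\mu$-intersection: the $r$th matroid forbids each center together with its $r$th leaf. A star with two leaves is the system of matchings of a three-edge path.

▶ **Lemma 9.** *There is an absolute constant $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and $L\le\ell^2$, then some direct sum of stars, each with between $2$ and $\mu$ leaves, has $\kappa=\Omega(\sqrt{g(\ell)/\varepsilon})$.*

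**Proof.** *Parameters.* For a large absolute constant $C$, put
$$m=\max\{1,\ln(L/\sqrt\ell)\},\quad\alpha=\frac\ell{4m},\quad\gamma=\min\{\sqrt\alpha,Le^{-m}\},\quad\delta=\sqrt{\frac{C\varepsilon}{\gamma\sqrt\alpha}},\quad K=\Big\lfloor\frac m\delta\Big\rfloor.$$
Since $m=O(\ln\ell)$, choosing $\varepsilon_0$ small in terms of $C$ ensures
$$\alpha\ge1,\qquad\gamma\ge1/4,\qquad\delta\sqrt\alpha\le\varepsilon^{1/4}=e^{-\alpha m}.\tag{4}$$
If $m>1$, then $\gamma=\sqrt\alpha$ and $m^2\gamma\sqrt\alpha=m\ell/4$. If $m=1$, then $m^2\gamma\sqrt\alpha=\Theta(\min\{\ell,L\sqrt\ell\})$. Either way $m^2\gamma\sqrt\alpha=\Theta(g(\ell))$, so $K=\Omega(\sqrt{g(\ell)/\varepsilon})$. We show that $\kappa\ge K$.

*The instance.* For $j=1,\dots,K$, let $x_j=e^{-j\delta}$. Group $j$ consists of $n_j$ stars with switch point $1+x_j$, center weight $c_j$ and $k_j$ leaves, where
$$n_j=\lceil x_j^{-\alpha}e^{\alpha+\alpha/x_j}\rceil,\qquad c_j=e^{-\alpha/x_j},\qquad k_j=\lceil e^{\gamma/x_j}\rceil.$$
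Then $2\le k_j\le\mu$, and $\theta_j:=x_j\ln k_j/(1+x_j)$ lies in $[\gamma/2,4\gamma]$.

Let $p=1+x$ with $0<x\le1$. Put $y_j=x/x_j$ and $\varphi(y)=y-1-\ln y$. The centers of group $j$ have total $p$-mass between $x^{-\alpha}e^{-\alpha\varphi(y_j)}$ and twice that. The leaves have $e^{\theta_j(1-y_j)}$ times the mass of the centers.

*The optimum.* For $y\le1$ we have $\varphi(y)\ge(1-y)^2/2$, so
$$\theta_j(1-y)\le4\sqrt\alpha(1-y)\le16+\alpha\varphi(y)/2.$$
Hence the optimal $p$-mass is at most $2e^{16}x^{-\alpha}\sum_je^{-\alpha\varphi(y_j)/2}$. Moreover,
$$\alpha\varphi(e^v)\ge\frac\alpha3\min\{v^2,|v|\}\ge\frac{\sqrt\alpha|v|-1}3,$$
and the numbers $\ln y_j$ are spaced $\delta$ apart. As $\delta\sqrt\alpha\le1$, the optimal $p$-mass is $O(x^{-\alpha}/(\delta\sqrt\alpha))$, with a constant independent of $C$.

*No set serves two test exponents.* Let $p_i=1+e^{-(i-1/2)\delta}$ for $i=1,\dots,K$. Take an independent set $X$ and indices $i<i'$. In group $i$, the centers are better at $p_i$ and the leaves are better at $p_{i'}$. The set $X$ either contains at least half of these centers or omits at least half. So at one of the two exponents, say $p=1+x$, it makes the wrong choice in at least half of the stars of group $i$.

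Put $y=x/x_i=e^v$, where $v=\delta/2$ or $-m\le v\le-\delta/2$. Each wrong choice loses at least $\frac14c_i^p\min\{1,\gamma|1-y|\}$. Thus the fraction of the optimal $p$-mass that $X$ loses is
$$\Omega(\delta\sqrt\alpha)\cdot G,\qquad\text{where } G=e^{-\alpha\varphi(y)}\min\{1,\gamma|1-y|\}.$$

- If $|v|\le1/\sqrt\alpha$, then $\alpha\varphi(y)\le1$ and $|1-y|\ge\delta/4$. Hence $G\ge\gamma\delta/(4e)$.
- Otherwise $v<-1/\sqrt\alpha$, so $\varphi(y)\le m$ and $|1-y|\ge1/(2\sqrt\alpha)$. Then (4) gives $G\ge\gamma\delta/2$.

The lost fraction is therefore $\Omega(\delta^2\gamma\sqrt\alpha)=\Omega(C\varepsilon)$, which exceeds $2\varepsilon$ when $C$ is large. But a $(1+\varepsilon)$-approximate solution for $p\le2$ loses a fraction of at most $1-(1+\varepsilon)^{-2}<2\varepsilon$. So $p_1,\dots,p_K$ require $K$ different sets. ◀

To combine the constructions, choose a prime $d\in(\mu/2,\mu]$, so that $\ln d\ge L/2$. Lemmas 3 and 8 give the lower bound $\Omega(\min\{d,\sqrt{L/\varepsilon}\})$. This is $\Omega(\sqrt{L/\varepsilon})$ whenever $\ell\le L$ or $\varepsilon>\varepsilon_0$. There are three cases.

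- If $\varepsilon>\varepsilon_0$ or $L>\ell^2$, this bound applies and $g(\ell)=O(L)$.
- If $\varepsilon\le\varepsilon_0$ and $L<\ell$, Lemma 9 applies and $g(\ell)\ge L\ln2$.
- Otherwise both bounds apply.

This proves the lower bound for $\mu$-intersections. For $\mu=2$ we have $g(\ell)=\Theta(\sqrt\ell)$. Lemma 9 then gives the bound for matchings, which is trivial when $\varepsilon>\varepsilon_0$.

### Upper bound

We first treat $p\in[1,2]$. Fix $0<\eta\le L$, and let $Q$ be the grid on $[1,2]$ with step $\sigma=1/\lceil L/\eta\rceil$. For $q\in Q$, choose a $q$-optimal set $Y_q$ and put $s_q=(\ln N_{Y_q})'(q)$. This is a subgradient of $\Phi$ at $q$. Areas refer to these slopes unless stated otherwise.

A family of sets *covers* an interval if, for every real $p$ in the interval, some member $X$ has $N_X(p)\ge e^{-\eta}N(p)$. The set $Y_a$ covers $[a,b]$ if this is a cell, by (3). It also does so if the area is at most $\eta$, by (2) and the convexity of $\ln N_{Y_a}$. Hence, by Proposition 1,
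$$\text{a grid interval of area }A\text{ is covered by at most }1+2\sqrt{A/\eta}\text{ sets}.\tag{5}$$
On short intervals, extendibility gives a better bound.

▶ **Lemma 10.** *If $\eta\le1$, a grid interval $[a,b]$ of length $h$ and area at most $1$ is covered by $O(1+\sqrt{Lh/\eta})$ sets.*

**Proof.** We first cover the cells in the left half. Scaling all weights by a constant shifts all $s_q$ equally, so we may assume $s_a=0$. Put $R=Y_a$, $N_0=N(a)$ and $b'=a+3h/4$. Then $N_0\le N\le eN_0$ on $[a,b]$, and $\int z\,d\nu_R^a=0$.

For $p\in[a,b']$, the inequality $z_+\le e^{(b-p)z}/(e(b-p))$ gives $\int z_+\,d\nu_R^p\le4N_0/h$. The negative part satisfies
$$\int z_-\,d\nu^p_R\le\int z_-\,d\nu_R^a=\int z_+\,d\nu_R^a\le4N_0/h.$$
Therefore
$$\int|z|\,d\nu_R^p\le8N_0/h\qquad(a\le p\le b').\tag{6}$$

Take real $p,q\in[a,b']$ and a $q$-optimal set $Y$. Put $\delta=p-q$ and $\psi(z)=e^{\delta z}-1-\delta z$. For every $X$,
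$$\int\psi\,d\nu_X^q=N_X(p)-N_X(q)-\delta N_X'(q).$$
Also $|\psi'(z)|\le\delta^2|z|(1+e^{\delta z})$. So Lemma 5 and (6) give
$$N_Y(p)-N_Y(q)-\delta N_Y'(q)\ \ge\ N_R(p)-N_R(q)-\delta N_R'(q)-\frac{16LN_0}h\delta^2.\tag{7}$$
Define
$$f_X(p)=N_X(p)-N_R(p)+\frac{16LN_0}h(p-a)^2,\qquad f=\max_{X\in\mathcal F}f_X.$$
Inequality (7) says that $f_Y$ lies above its tangent at $q$ throughout $[a,b']$. Since $f_Y(q)=f(q)$, this tangent supports $f$. As $q$ was arbitrary, $f$ is convex on $[a,b']$. By (3),
$$0\le f\le(e+16)LhN_0\le19LhN_0\qquad\text{on }[a,b'].$$

For grid points $q\in[a,a+h/2]$, put $t_q=f'_{Y_q}(q)$. These supporting slopes are nondecreasing. They satisfy $t_a=0$ and $t_q\le f(b')/(h/4)\le76LN_0$, so their total area is at most $38LhN_0$. Apply Proposition 1 to them with tolerance $\eta N_0/2$. This gives $O(1+\sqrt{Lh/\eta})$ intervals.

Consider one of these intervals, with left endpoint $q$. If it is a cell, $Y_q$ covers it. Otherwise (2) and (7) give
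$$N(p)-N_{Y_q}(p)=f(p)-f_{Y_q}(p)\le\eta N_0/2\le\eta N(p)/2$$
on the interval. Again $Y_q$ covers it, because $1-\eta/2\ge e^{-\eta}$.

The right half is symmetric: normalize $s_b=0$, take $R=Y_b$ and $N_0=N(b)$, and exchange the roles of $z_+$ and $z_-$. At most one cell in the middle remains. ◀

Define $\beta$ by $4e^{-\beta}=e^{-\eta}-e^{-2\eta}$. Then $\beta>1$. Moreover, $\beta\le\ln(8e/\eta)$ if $\eta<1$, and $\beta\le3\eta$ if $\eta\ge1$. Put
$$B=\begin{cases}\sqrt{(L+g(\beta))/\eta}&(\eta<1),\\ \sqrt{L/\eta}&(\eta\ge1).\end{cases}$$
For $q\in Q$, let $D(p,q)=\Phi(p)-\Phi(q)-s_q(p-q)$. This is nonnegative, and it does not decrease as $p$ moves away from $q$.

▶ **Lemma 11.** *A grid interval $[a,b]$ with $D(a,b)\le\beta$ or $D(b,a)\le\beta$ is covered by $O(B)$ sets.*

**Proof.** Suppose that $D(a,b)\le\beta$. The other case is its mirror image.

Let $b_j=\min\{b,a+2^j\sigma\}$, and let $J$ be the first index with $b_J=b$. Then $J=O(\ln(2L/\eta))$. One set covers the cell $[a,b_0]$. For $j<J$, the piece $[b_j,b_{j+1}]$ has length at most $h_j=2^j\sigma=b_j-a$. Let $A_j$ be its area. The identity
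$$D(a,b_{j+1})=D(a,b_j)+D(b_j,b_{j+1})+(b_j-a)(s_{b_{j+1}}-s_{b_j})$$
shows that $\sum_jA_j\le\beta$. If $\eta\ge1$, then (5) covers all the pieces with $O(J)=O(B)$ sets.

Let $\eta<1$. Call piece $j$ *long* if $h_j>\sqrt\beta/L$. There are $J_0=O(\ln(1+L/\sqrt\beta))$ long pieces. By (5) and the Cauchy–Schwarz inequality, they are covered by
$$J_0+2\sqrt{J_0\beta/\eta}=O\big(J+\sqrt{g(\beta)/\eta}\big)$$
sets.

Use Proposition 1 to split each other piece into $O(\sqrt\beta)$ intervals, each a cell or of area at most $1$. By Lemma 10 and the Cauchy–Schwarz inequality, piece $j$ is covered by $O\big(\sqrt\beta+(Lh_j\sqrt\beta/\eta)^{1/2}\big)$ sets. These $h_j$ form a geometric sequence bounded by $\min\{1,\sqrt\beta/L\}$. Their total is therefore
$$O\left(J\sqrt\beta+\sqrt{\min\{L\sqrt\beta,\beta\}/\eta}\right).$$
Finally, $\min\{L\sqrt\beta,\beta\}=O(g(\beta))$ and $J\sqrt\beta=O(\ln^{3/2}(2L/\eta))=O(\sqrt{L/\eta})$. ◀

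Covering all of $[1,2]$ may take many such intervals. The next lemma merges their covers.

▶ **Lemma 12.** *There are $O(B)$ independent sets such that, for each $p\in[1,2]$, one of them, $W$, has $N_W(p)\ge e^{-2\eta}N(p)$.*

**Proof.** *Blocks.* Starting from $a_0=1$, choose in turn the first later grid points $a_1<a_2<a_3$ with
$$D(a_0,a_1)>\beta,\qquad s_{a_2}>s_{a_1}+L,\qquad D(a_3,a_2)>\beta.$$
Call $[a_0,a_3]$ a *block*, and restart from $a_3$. If a required point does not exist, the last block ends at $2$. Let $r$ be the number of blocks.

Each block is covered by $O(B)$ sets. Indeed, after setting aside the last cell of each of its at most three stretches, Lemma 11 applies to the first and third. The second has area at most $L$, so (5) applies to it.

For block $k<r$, put $u_k=s_{a_1}$ and $u_k'=s_{a_2}$. Then $u_k'\ge u_k+L$, and $u_1,u_1',u_2,u_2',\dots$ is nondecreasing. Let $X$ be any independent set. If $p$ lies in a block before $k$, a Chernoff-type estimate gives
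$$\nu_X^p(u_k,\infty)\le e^{(p-a_1)u_k}N(a_1)=e^{-D(p,a_1)}N(p)\le e^{-\beta}N(p).\tag{8}$$
If $p$ lies in a block after $k$, then similarly
$$\nu_X^p(-\infty,u_k')\le e^{(p-a_2)u_k'}N(a_2)=e^{-D(p,a_2)}N(p)\le e^{-\beta}N(p).\tag{9}$$

*Merging.* Fix a parity, and take one independent set $X_k$ for every block $k$ of that parity. We construct a single $W\in\mathcal F$ such that, for each such $k$,
$$N_W(p)\ge N_{X_k}(p)-4e^{-\beta}N(p)\qquad\text{for all }p\text{ in block }k.\tag{10}$$

Let $C_k=\{e\in X_k:\ln w(e)>u'_{k-1}\}$, where $u_0'=-\infty$. Put $W_k=\emptyset$ for $k>r$. Going downward, use Proposition 4 to define
$$W_k=W_{k+2}\cup(C_k\setminus Z_k)\in\mathcal F,\qquad|Z_k|\le\mu|W_{k+2}|.$$
By induction, every $e\in W_k$ has $\ln w(e)>u'_{k-1}$. Let $W$ be the last set constructed. It contains every $C_k\setminus Z_k$.

Let $p$ lie in block $k$. If $k+2>r$, then $Z_k=\emptyset$ and only the tail below $u'_{k-1}$ is lost, so (10) follows from (9). Otherwise put $u=u_{k+1}$. For $z>u'_{k-1}$ we have $n_W(z)\ge n_{X_k}(z)-|Z_k|$. Integrating over $(u'_{k-1},u)$ and using (8) and (9),
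$$N_W(p)\ge N_{X_k}(p)-2e^{-\beta}N(p)-\mu|W_{k+2}|\,e^{pu}/p.$$
Every element of $W_{k+2}$ has $\ln w(e)>u+L$. Applying (8) to the independent set $W_{k+2}$, and using $p\ge1$, we get
$$e^{-\beta}N(p)\ge|W_{k+2}|\int_u^{u+L}e^{pz}\,dz\ge(\mu-1)|W_{k+2}|\,e^{pu}/p.$$
Since $\mu/(\mu-1)\le2$, this proves (10).

Finally, repeat sets so that all block covers have the same size. For each parity and each $i$, merge the $i$th sets of the covers. By (10), every $p$ has a merged set $W$ with $N_W(p)\ge(e^{-\eta}-4e^{-\beta})N(p)=e^{-2\eta}N(p)$. ◀

**Proof of Theorem 7.** It remains to extend the upper bound to all $p\ge1$. Let $I$ be the least integer with $2^I\ln(1+\varepsilon)\ge L$. By (1), one $2^I$-optimal set serves all $p\in[2^I,\infty]$.

For $0\le i<I$, apply Lemma 12 to the weights $w(e)^{2^i}$ with $\eta_i=2^{i-1}\ln(1+\varepsilon)\le L$. For each $p\in[2^i,2^{i+1}]$, one of the resulting sets has approximation ratio at most $e^{2\eta_i/p}\le1+\varepsilon$.

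Whenever $\eta_i<1$, the corresponding $\beta$ is $O(\ell)$. Since $g$ is increasing and $g(Cx)\le Cg(x)$ for $C\ge1$, the total number of sets is
$$1+\sum_{i<I}O\left(\sqrt{(L+g(\ell))/\eta_i}\right)=O\left(\sqrt{(L+g(\ell))/\varepsilon}\right).$$

The construction computes optimal sets only at $\sum_iO(L/\eta_i)=O(L/\varepsilon)$ grid points. All slopes and partitions are obtained explicitly from these sets. Each minimal set $Z_k$ is found greedily with at most $|E|$ independence tests. ◀

## 5 Surrogate portfolio sizes

We now show that the sets $Y_q$ alone cannot give Theorem 7, however the exponents are chosen.

▶ **Theorem 13.** *Over weighted $\mu$-extendible systems, and also over weighted $\mu$-intersections, the largest value of $\kappa^*$ is $\Theta(L/\varepsilon)$. Over matchings it is $\Theta(1/\varepsilon)$.*

**Proof.** For the lower bound, put $\delta=16\varepsilon/L$ and $K=\lfloor1/(3\delta)\rfloor$. We may assume $K\ge1$. Let $p_j=1+(3j-2)\delta$ for $j=1,\dots,K$. The intervals $[p_j-\delta,p_j+\delta]$ are disjoint and lie in $[1,2]$.

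Gadget $j$ consists of two stars with $\mu$ leaves and switch points $p_j-\delta$ and $p_j+\delta$. Each star is scaled to have optimal $p_j$-mass $1$. Take the direct sum, over all $j$, of $n_j$ copies of gadget $j$ scaled by $c_j$, as in Proposition 6. These copies then carry all but an $o(1)$ fraction of the optimal $p_j$-mass.

Suppose that $q\notin[p_j-\delta,p_j+\delta]$. A $q$-optimal set then makes the wrong choice for $p_j$ in one star of every copy of gadget $j$. It keeps at most a fraction $\mu^{-\delta/2}=e^{-8\varepsilon}$ of that star's optimum. Its share of the optimal $p_j$-mass is thus at most
$$\frac{1+e^{-8\varepsilon}}2+o(1)\le1-2.4\varepsilon+o(1)<(1+\varepsilon)^{-2}.$$
So each $p_j$ needs its own set, and $\kappa^*\ge K$. For $\mu=2$ the instance is a matching problem.

For the upper bound, apply (1) with $1/q\in\{1/M,2/M,\dots,1\}$, where $M=\lceil L/\ln(1+\varepsilon)\rceil$. ◀

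## 6 Randomized ratio

Small portfolios also improve on the deterministic guarantee $\sqrt\mu$ when only one solution may be output.

▶ **Theorem 14.** *The supremum of $\lambda$ is $\Theta(\sqrt L)$ over each of the following: nonempty compact subsets of $\mathbb R^\mu$, weighted $\mu$-intersections, and weighted $\mu$-extendible systems.*

**Proof.** For the lower bound, use Lemmas 3 and 8 with a prime $d\in(\mu/2,\mu]$ and $K=\lceil\sqrt{\ln d}\rceil$. For any feasible solution, the ratios of its $p_i$-norm to the optimum sum to at most $\sum_{n\in\mathbb Z}e^{-\Omega(n^2)}=O(1)$. Every random solution therefore has expected ratio $O(1/K)$ at some $p_i$.

For the upper bound, draw uniformly from a smallest $(1/10)$-portfolio. Its size is $O(\sqrt L)$ by Theorems 2 and 7. ◀

## 7 Portfolio sizes for μ-systems

In a $\mu$-system, the greedy algorithm gives a $\mu$-approximation of the maximum weight [5, 9]. It depends only on the order of the weights, so its output is a $\mu$-approximation for every $p\in[1,\infty]$. Neither bounded portfolios nor randomization improve on this factor.

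▶ **Theorem 15.** *For every $1\le\alpha<\mu$, there are weighted $\mu$-systems that need arbitrarily many solutions to approximate all $p\in[1,\infty]$ within $\alpha$. In particular, $\kappa$ and $\kappa^*$ are unbounded. Moreover, the supremum of $\lambda$ over weighted $\mu$-systems is $\mu$.*

**Proof.** Choose distinct $p_1,\dots,p_K\in[1,1+1/K]$, and take $n_j,c_j$ from Proposition 6. Let $E$ be the disjoint union of sets $E_j$, where $E_j$ has $\mu n_j$ elements of weight $c_j$. Call $X$ independent if $|X\cap E_j|>n_j$ for at most one $j$.

A maximal independent subset of $A\subseteq E$ contains at least $\min\{|A\cap E_j|,n_j\}\ge|A\cap E_j|/\mu$ elements of each $E_j$. So this is a $\mu$-system.

Each $E_j$ is independent and carries all but an $o(1)$ fraction of the $p_j$-mass of $E$. Hence, for all but at most one $j$, any independent set achieves at most a fraction $\mu^{-K/(K+1)}+o(1)$ of the optimal $p_j$-norm. For large $K$ this is less than $1/\alpha$, so $K$ sets are needed.

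Averaging over $j$ also gives $1/\lambda\le1/K+\mu^{-K/(K+1)}+o(1)$. Letting $K\to\infty$ shows that the supremum of $\lambda$ is at least $\mu$, and the greedy solution shows that it is at most $\mu$. ◀
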